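# A Convergent Reweighting of the Mutual Information Expansion for Circular Distributions with Strong Spatial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The configurational entropy of a large molecule is commonly estimated by truncating the mutual information expansion, which uses only low-dimensional marginals of its $m$ dihedral angles. The truncation error can grow exponentially with the order, even for a chain of angles with von Mises couplings. We show that multiplying the first $k$ terms by explicit weights in $[0,1]$ reduces the error to $Cme^{-ck}$. This holds for Boltzmann distributions with bounded interactions that satisfy a finite-size form of strong spatial mixing, and for all their marginals. The constants, and the single parameter of the weights, depend only on the constants in these assumptions. Chains whose pair interactions decay as a power larger than two are covered at every positive temperature. The geometric form of the rate is optimal. For the Ising model and its marginals, convergent weights exist above the critical temperature and do not exist below it. If, in addition, the energy is Lipschitz and each coordinate enters a bounded number of interactions, circular nearest neighbor estimates of the terms give the entropy per angle to any fixed accuracy from $O(\ln m)$ independent conformations, without knowledge of which angles interact.

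**Keywords:** circular random variables; configurational entropy; mutual information expansion; strong spatial mixing; analytic continuation; nearest neighbor

---

## 1. Introduction

Changes in configurational entropy help to determine whether a protein folds and how tightly it binds a ligand. Much of this entropy is carried by the dihedral angles, which form a circular random vector $\Theta=(\Theta_1,\ldots,\Theta_m)$ with a density $f$ on $[0,2\pi)^m$. A simulation supplies a sample from $f$, and the quantity wanted is $H(f)=E(-\ln f(\Theta))$. For a macromolecule, $m$ runs into the hundreds or thousands.

The quasi-harmonic method [1] replaces $f$ by a normal density and therefore misses the multimodality of dihedral angles. Misra *et al.* [2] adapted the nearest neighbor (NN) estimator of Kozachenko and Leonenko [3] to circular distances and proved its consistency for fixed $m$. Their six-angle example still shows a visible bias with ten million observations, so the estimator cannot be applied directly to a protein.

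The usual remedy is the mutual information expansion (MIE) [4,5]. For $A\subseteq\{1,\ldots,m\}$, let $H(A)$ be the entropy of $(\Theta_i)_{i\in A}$, with $H(\emptyset)=0$, and put

$$J_A=\sum_{B\subseteq A}(-1)^{|A|-|B|}H(B),\qquad T_j=\sum_{|A|=j}J_A,\qquad H_k=\sum_{j=1}^kT_j \tag{1}$$

Thus $T_1$ is the sum of the one-angle entropies and $-T_2$ is the sum of the pairwise mutual informations. Möbius inversion gives $H(A)=\sum_{B\subseteq A}J_B$, so that $H_m=H(f)$. In practice one stops at an order $k$ much smaller than $m$. Hnizdo *et al.* [6] estimated the terms by the NN method, and Heinz and Grubmüller [7] used this combination for hydration entropies.

Truncation is justified if the error per angle becomes small as $k$ increases, uniformly in $m$. Goethe *et al.* [8] tested this numerically on normal distributions derived from protein structures. They found errors that grow with the order, eventually even when correlations decay exponentially. Cocco and Monasson [9] studied the convergence of a related expansion for Ising variables and proposed discarding its small terms. Other approximations use conditional entropies in place of (1) [10]. Rigorous results of that kind under strong spatial mixing were obtained by Marcus and Pavlov [11] on lattices and by Austin and Podder [12] on locally tree-like graphs. We know of no earlier theorem that recovers the entropy from the leading terms $T_j$, for a general class of interacting systems, where the MIE diverges.

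In this paper, we show that the divergence can be removed by reweighting. Given $\delta>0$, let $a=1-e^{-1/\delta}$, and let $\xi_1,\xi_2,\ldots$ be independent with the logarithmic distribution $\Pr(\xi_1=l)=\delta a^l/l$, $l\ge1$. We define

$$H_{k,\delta}=\sum_{j=1}^k w_{j,k}T_j,\qquad w_{j,k}=\Pr(\xi_1+\cdots+\xi_j\le k) \tag{2}$$

This sum needs the same marginal entropies as $H_k$ and no information about the geometry of the molecule.

The proof rests on the fact that the $T_j$ are the coefficients of the mean entropy of a random subset of the angles, as a function of the retention probability. We bound this function in a complex neighborhood of $[0,1]$ that does not shrink with $m$. Several ingredients are borrowed. The change of variable behind (2) is that of Barvinok [13]. Conditioning on a random subset appears in [12]. Our sampling procedure extends that of Anand and Jerrum [14] by a rejection step for long-range terms, similar to the one in [15]. We also use the unbiased estimator of a logarithm from inverse binomial sampling [16], and the fact that the depth of a decision tree bounds its polynomial degree [17].

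Section 2 proves the convergence of (2), with the sampling procedure deferred to an Appendix. Section 3 combines (2) with the circular NN estimator. Section 4 treats three examples, which locate the onset of divergence of the ordinary MIE and show the limits of any reweighting. Throughout, $C$ and $c$ denote positive constants that depend only on the constants in the hypotheses, and never on $m$ or $k$.

## 2. Convergence of the Weighted Expansion

Let $S$ contain each of $1,\ldots,m$ independently with probability $p$. By (1),

$$h(p):=E\,H(S)=\sum_{j=1}^mT_jp^j,\qquad h'(p)=\sum_{i=1}^mE\left[H(S\cup\{i\})-H(S\setminus\{i\})\right] \tag{3}$$

and $h(1)=H(f)$. We first reduce the problem to approximating $h$ on $[0,1]$ by polynomials of low degree. For $\rho>1$, let

$$\mathcal E_\rho=\{p\in\mathbb C:|p|+|p-1|\le(\rho+\rho^{-1})/2\}$$

**Lemma 2.1.** Suppose that $h=\sum_{l\ge0}P_l$ on $[0,1]$, where $P_l$ is a polynomial of degree at most $l$ and $|P_l|\le C_0m\rho_0^{-l}$ on $[0,1]$, with $\rho_0>1$. Then $|h|\le C_0m/(1-\rho/\rho_0)$ on $\mathcal E_\rho$ for $1<\rho<\rho_0$. Moreover, there are $C$ and $\delta_0>0$, depending only on $C_0$ and $\rho_0$, such that

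$$|H_{k,\delta}-H(f)|\le Cm\,e^{1/\delta}\left(1+\tfrac12e^{-1/\delta}\right)^{-k},\qquad 0<\delta\le\delta_0,\ k\ge1 \tag{4}$$

and

$$|H_{k,\delta}-H(f)|\le Cm\,e^{-k/(3\ln k)},\qquad \delta=1/\ln\ln k,\ k\ge3 \tag{5}$$

**Proof.** Bernstein's inequality [18] states that a polynomial of degree at most $l$ that is bounded by 1 on $[0,1]$ is bounded by $\rho^l$ on $\mathcal E_\rho$. Hence $\sum P_l$ converges uniformly on $\mathcal E_\rho$. Its sum equals $h$ by the identity theorem, which gives the first assertion.

Take $\rho=\sqrt{\rho_0}$ and $\delta_0=(\rho-1)^2/(8\rho)$. Then $\mathcal E_\rho$ contains every point within $2\delta_0$ of $[0,1]$. The generating function of $\xi_1$ is $\psi(z)=-\delta\ln(1-az)$. Put $R=1+\frac12e^{-1/\delta}$. For $|z|\le R$, the number $1-az$ has positive real part and modulus between $\frac12e^{-1/\delta}$ and 2. Therefore

$$-\delta\ln2\le\operatorname{Re}\psi(z)\le1+\delta\ln2,\qquad|\operatorname{Im}\psi(z)|\le\pi\delta/2$$

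and $\psi(z)$ is within $2\delta$ of $[0,1]$.

Write $h(\psi(z))=\sum_l a_lz^l$. For $\delta\le\delta_0$, Cauchy's estimate gives $|a_l|\le CmR^{-l}$. Since $\psi(1)=1$, we have $\sum_la_l=H(f)$, while (2) gives $\sum_{l\le k}a_l=H_{k,\delta}$. Summing over $l>k$ proves (4).

For $\delta=1/\ln\ln k\le\delta_0$, (4) implies (5). For the finitely many remaining $k$, use $|h(1)|\le Cm$ and Cauchy's estimate $|T_j|\le Cm(2\delta_0)^{-j}$. ∎

We now describe the distributions to which the lemma will be applied. The angles may be only part of the system. Let $X$ be a finite vector consisting of $\Theta_1,\ldots,\Theta_m$ and any number of unobserved coordinates. Each coordinate takes values in a standard Borel space with a reference probability measure, which is uniform for the angles. Relative to the product measure, $X$ has a density proportional to $e^{-U}$, where

$$U=\sum_e\varphi_e,\qquad0\le\varphi_e\le b_e$$

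is a finite sum. The temperature is absorbed in $U$, and we call $b_e>0$ the *strength* of the term $e$. The density $f$ is the marginal density of the angles.

The coordinates are partitioned into *groups*, which may be single coordinates or, for example, residues. A term *touches* the groups on which it depends. An *assignment* fixes the values of some coordinates.

**Condition M.** There are constants $r,\beta,N$ and $\mu<1$ with the following properties. Each term touches at most $r$ groups, and the terms touching any one group have total strength at most $\beta$.

For each group $g$ there are disjoint sets of groups $\Lambda_g\ni g$ (the block) and $\partial_g$ (the shell), together containing at most $N$ coordinates. The terms touching the block are divided into *near* terms, which touch only the block and the shell, and *far* terms, of total strength $\tau_g$.

Let $\sigma$ be an assignment of some coordinates of the block, and let $x$ be an assignment of the whole shell. Denote by $q_{\sigma,x}$ the law of $g$ when the free coordinates of the block have density proportional to $\exp(-\sum_{\rm near}\varphi_e)$. For some $\epsilon_g\in[0,1]$,

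$$q_{\sigma,x}\ge(1-\epsilon_g)\,q_{\sigma,x'}\quad\text{for all }\sigma,x,x' \tag{6}$$

and, with $|\partial_g|$ the number of groups in the shell,

$$(\epsilon_g+\tau_g)|\partial_g|+(r-1)\tau_ge^{\tau_g}\le\mu \tag{7}$$

This is a finite-size mixing condition in the spirit of Dobrushin and Shlosman [19]. It allows strong interactions, provided that the shell has little influence on the center of the block, whichever coordinates are held fixed.

**Theorem 2.1.** Under Condition M, the bounds (4) and (5) hold with $C$ and $\delta_0$ depending only on $r,\beta,N$ and $\mu$.

The proof uses the following lemma, which is established in the Appendix.

**Lemma 2.2.** Under Condition M, there is a recursive randomized procedure $\mathrm{Draw}(g,\sigma)$ that, for any group $g$ and any assignment $\sigma$, returns a value of $g$ with its conditional law given $\sigma$. Apart from its recursive calls, it examines $\sigma$ only on $\Lambda_g$. Those calls are made only for groups of the shell and groups touched by far terms. The total number of calls exceeds $l$ with probability at most $Ce^{-cl}$, uniformly in $g$ and $\sigma$.

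We also need to simulate an event of probability $\prod_ey_e$, where $y_e\in[e^{-b_e},1]$, while evaluating few of the factors. *Flag* each $e$ independently with probability $1-e^{-b_e}$, and declare success with probability

$$\prod_{e\text{ flagged}}\frac{y_e-e^{-b_e}}{1-e^{-b_e}} \tag{8}$$

Averaging (8) over the flags gives $\prod_ey_e$.

Suppose that $\sum_e b_e\le\tau$ and that the flags are redrawn in independent rounds. The total number $Z$ of flags raised before the first round without flags satisfies

$$EZ\le\tau e^\tau,\qquad Ee^{cZ}\le2 \tag{9}$$

with $c$ depending only on $\tau$. Indeed, let $Z_1$ count the flags in one round and let $\pi_0=\Pr(Z_1=0)\ge e^{-\tau}$. Then $EZ=EZ_1/\pi_0$. For $z>1$ close to 1, we have $Ez^{Z_1}\le e^{\tau(z-1)}$ and $Ez^Z=\pi_0/(1+\pi_0-Ez^{Z_1})$.

**Proof of Theorem 2.1.** Fix an angle $i$, a set $S$ of other angles and a point $\theta\in[0,2\pi)^m$. Let $g$ be the group of $i$, and let $\beta_g$ be the total strength of the terms touching $g$. Let $\sigma$ assign the values $\theta_j$ to the angles $j\in S\cup\{i\}$.

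Give $X$ its conditional law given $\sigma$, and obtain $X'$ by replacing the $i$th angle by an independent uniform one. Writing the conditional density $f(\theta_i\mid\theta_S)$ as a ratio of two integrals of $e^{-U}$, we find

$$u:=E\prod_{e\text{ touching }g}e^{\varphi_e(X)-\varphi_e(X')-b_e}=\frac{e^{-\beta_g}}{2\pi f(\theta_i\mid\theta_S)}$$

Each factor lies in $[e^{-2b_e},1]$. We can therefore perform a trial with success probability $u$ by using (8), with $2b_e$ in place of $b_e$. Only the groups touched by flagged terms are needed. We generate them one after another by $\mathrm{Draw}$, each conditionally on $\sigma$ and on the groups already generated in that trial.

Repeat independent trials, and let $G$ be the number of failures before the first success. With $L_0=0$ and $L_j=\sum_{l=1}^j1/l$, we have $EL_G=\sum_{l\ge1}(1-u)^l/l=-\ln u$. Hence

$$Y:=\ln2\pi+\beta_g-L_G\quad\text{satisfies}\quad EY=-\ln f(\theta_i\mid\theta_S) \tag{10}$$

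Let $Q$ be $G$ plus $N$ times the total number of calls of $\mathrm{Draw}$ in all the trials. Generate the flags of the trials in advance. A trial without flags succeeds, so $G\le Z$, and the trials start $\mathrm{Draw}$ at most $rZ$ times.

By Lemma 2.2, each start has, conditionally on the past and on these flags, $E\exp(cN\times\text{number of calls})\le y_c$, where $y_c\downarrow1$ as $c\downarrow0$. Thus $Ee^{cQ}\le E(e^cy_c^r)^Z\le2$ for small $c$, by (9) with $\tau=2\beta$. Since $|Y|\le C+Q$, there is $c_0>0$ such that

$$E\left(|Y|e^{c_0Q}\right)\le C\quad\text{for all }i,S,\theta \tag{11}$$

Now draw $\theta$ from $f$. Independently, let $S$ contain each angle other than $i$ with probability $p$, and write $E_p$ for the resulting expectation. By (10), $E_pY$ is the $i$th summand of $h'(p)$ in (3).

Fix $\theta$ and all the auxiliary random numbers. The computation then depends on $S$ only through successive questions of the form "is $j\in S$?", and a run asks at most $Q$ distinct questions. A run with $n_1$ positive and $n_0$ negative answers occurs with probability $p^{n_1}(1-p)^{n_0}$. Consequently,

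$$E_p\left(Y\,1\{Q=l\}\right)$$

is a polynomial in $p$ of degree at most $l$. By (11), it is bounded by $Ce^{-c_0l}$ on $[0,1]$.

Sum these polynomials over $i$ and integrate from 0 to $p$. Since $h(0)=0$, this gives the hypothesis of Lemma 2.1 with $\rho_0=e^{c_0}$. ∎

**Corollary 2.1.** Suppose that each term depends on at most $r$ coordinates, and that the terms involving any one coordinate have total strength at most $\beta_0$. Then Condition M, and hence (4) and (5), hold in each of the following cases, with constants independent of the size of the system.

(i) *Weak coupling in any geometry.* At each coordinate, the terms that involve two or more coordinates have total strength at most $\tau$, where $(r-1)\tau e^\tau<1$.

(ii) *Chains at any temperature.* The coordinates are indexed by consecutive integers. At each coordinate, the terms of diameter at least $R$ have total strength at most $B_0R^{-1-\zeta}$ for all $R\ge1$. Here $B_0$ and $\zeta>0$ are arbitrary. In particular, pair strengths may be of order $|i-j|^{-2-\zeta}$.

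(iii) *Lattices with strong spatial mixing.* The coordinates are indexed by a finite subset of $\mathbb Z^d$, and $U=U^0+U^1$, where the terms of $U^0$ have diameter at most $R$ in the maximum norm. For all $g$ and $\ell$, (6) holds for $U^0$ with $\epsilon_g=\min(1,B_0e^{-\zeta\ell})$, when the block consists of the sites within distance $\ell$ of $g$ and the shell of the other sites within distance $\ell+R$. The terms of $U^1$ have arbitrary range, and their total strength at each site is at most a sufficiently small $\tau_0=\tau_0(d,r,R,B_0,\zeta)>0$.

**Proof.** (i) Use single coordinates as groups, with $\Lambda_g=\{g\}$, an empty shell and $\epsilon_g=0$. Only the one-coordinate terms are near.

(ii) Use runs of $R$ consecutive coordinates as groups. The block consists of the groups within $\ell$ steps of $g$, and the shell of the next group on each side. The terms of diameter less than $R$ are near, so

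$$|\partial_g|\le2,\qquad \tau_g\le(2\ell+1)B_0R^{-\zeta}$$

Near terms couple only adjacent groups. Those crossing a given cut have total strength at most $b=B_0\sum_{t\ge1}t^{-1-\zeta}$, which does not depend on $R$.

For every $\sigma$, the transfer kernel across a cut thus has values in $[e^{-b},1]$. By Birkhoff's theorem [20], such a kernel contracts the oscillation of the logarithm of the ratio of two positive functions by the factor $\tanh(b/2)$. Two values of a shell group give an initial oscillation of at most $2b$. Taking both sides into account, we get (6) with $\epsilon_g=4b\tanh^\ell(b/2)$ whenever this is at most 1. Choose $\ell$ so that $\epsilon_g\le1/8$, and then $R$ so large that (7) holds with $\mu=1/2$.

(iii) Use single sites as groups, and let the terms of $U^1$ be far. Choose $\ell$ with $B_0e^{-\zeta\ell}(2\ell+2R+1)^d\le1/4$. Since $\tau_g\le(2\ell+1)^d\tau_0$, (7) holds with $\mu=1/2$ for small $\tau_0$. ∎

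**Remark 2.1.** (i) For a fixed $\delta\le\delta_0$, (4) is a bound of the form $Cme^{-ck}$. The weights in (5) have no adjustable parameter, so one triangular array of numbers sums the MIE of every system above.

(ii) Because unobserved coordinates are allowed, $f$ itself need not have any Markov property, and its effective energy may contain interactions of all orders.

## 3. Nearest Neighbor Estimates Based on the Weighted Expansion

Let $A$ be a set of $j$ angles. Given $n$ independent observations of these angles, let $R_i$ be the distance from the $i$th observation to its nearest neighbor in the circular distance $d_1$ of [2], which is the Euclidean norm of the vector of arc lengths. Let $V(R)$ be the volume of a $d_1$-ball of radius $R$. The first-neighbor estimator of [2] is

$$\hat H_n(A)=\frac1n\sum_{i=1}^n\ln V(R_i)+\ln n+\gamma$$

where $\gamma$ is Euler's constant. We need a rough error bound that is explicit in the dimension. It follows by standard arguments.

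**Lemma 3.1.** Suppose that Condition M holds and that $U$ is $F$-Lipschitz in each angle with respect to arc length. Then, for $n,k\ge2$ and $1\le|A|\le k$,

$$\left[E\left(\hat H_n(A)-H(A)\right)^2\right]^{1/2}\le C4^kn^{-1/(2k)}$$

**Proof.** The marginal density $f_A$ lies between $e^{-\beta j}(2\pi)^{-j}$ and $e^{\beta j}(2\pi)^{-j}$, and $\ln f_A$ is $F\sqrt j$-Lipschitz for $d_1$.

Let $P_i$ be the probability of the ball of radius $R_i$ about the $i$th observation. It has the beta distribution with parameters $(1,n-1)$, so $EP_i=1/n$ and $E\ln P_i=-L_{n-1}$. The ball contains a cube of half-side $R_i/\sqrt j$, whence $R_i\le\pi e^\beta\sqrt j\,P_i^{1/j}$. Also, $\ln(P_i/V(R_i))$ differs from the value of $\ln f_A$ at the center by at most $F\sqrt jR_i$. By Jensen's inequality, the absolute bias is at most $\pi e^\beta Fjn^{-1/j}+1/n$.

For the variance, note that a point is the nearest neighbor of at most $3^j$ others. Indeed, the shortest displacement vectors to those points make angles of at least $60^\circ$ with each other. Replacing one observation therefore changes at most $1+2\cdot3^j$ of the numbers $v_i=\ln(V(R_i)/(2\pi)^j)$.

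We have $\ln P_i-\beta j\le v_i\le0$ and $\Pr(\min_iP_i\le t)\le n^2t$, so $E\max_iv_i^2\le C(j+\ln n)^2$. The Efron–Stein inequality now bounds the variance by $C9^j(j+\ln n)^2/n$. Together with the bias bound, this proves the lemma. ∎

The estimator of $H(f)$ is constructed as follows. Split the sample into batches of equal size. For each $A$ with $|A|\le k$, estimate $H(A)$ by the median of the NN estimates from the batches. Substitute these medians in (1) to obtain $\hat J_A$. Given a threshold $\eta>0$, put

$$\hat H=\sum_{1\le|A|\le k}w_{|A|,k}\,\hat J_A\,1\{|\hat J_A|>2\eta\} \tag{12}$$

where the weights have $\delta=\delta_0$. As in [9], the threshold keeps the many negligible terms from accumulating noise.

**Theorem 3.1.** Suppose that Condition M holds, that $U$ is $F$-Lipschitz in each angle, and that each group is touched by at most $D$ terms. Let $0<\varepsilon,\alpha\le1/2$. One can choose $k=O(\ln(1/\varepsilon))$, $\eta$ and the batches, using only $m,\varepsilon,\alpha$ and the constants in these assumptions, so that (12) uses at most

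$$\exp\{C\ln^2(1/\varepsilon)\}\,\ln(m/\alpha)$$

independent observations and satisfies $\Pr(|\hat H-H(f)|>\varepsilon m)\le\alpha$.

**Proof.** We first show that few of the $J_A$ matter. Fix $i$, return to the variable $Y$ in (10), and let $s_j$ be the indicator of $j\in S$. For fixed $\theta$ and auxiliary random numbers, $Y$ is a sum over the possible runs of the output of the run multiplied by

$$\prod_{\text{positive answers}}s_j\prod_{\text{negative answers}}(1-s_j)$$

After averaging over $\theta$ and the auxiliary numbers, this multilinear polynomial becomes

$$H(S\cup\{i\})-H(S)=\sum_{A\not\ni i}J_{A\cup\{i\}}\prod_{j\in A}s_j$$

Join each group by an arrow to the groups of its shell and to all groups touched by terms that touch its block. The out-degrees are bounded. The groups called in a run with $Q\le l$, together with the group of $i$, are the vertices of a directed tree rooted at that group with at most $l+1$ vertices. For $l\ge1$ there are at most $C^l$ such trees. Each determines at most $N(l+1)$ angles about which questions can be asked. Hence the runs with $Q\le l$ contribute only to monomials indexed by a fixed family $\mathcal A$ of at most $C^l$ sets.

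Choose $t\in(0,1)$ with $(1+t)/(1-t)\le e^{c_0/2}$. Expand the product belonging to a run with $n_1$ positive and $n_0$ negative answers. The absolute values of its coefficients, weighted by $t^{|A|}$, have the sum

$$t^{n_1}(1+t)^{n_0}\le t^{n_1}(1-t)^{n_0}e^{c_0Q/2}$$

It follows from (11) that

$$\sum_{A\notin\mathcal A,\ A\not\ni i}|J_{A\cup\{i\}}|\,t^{|A|}\le E_t\left(|Y|e^{c_0Q/2}1\{Q>l\}\right)\le Ce^{-c_0l/2}$$

Summing over $i$, we obtain

$$\sum_{1\le|A|\le k}\min(|J_A|,\eta)\le m\left(C^l\eta+Ct^{-k}e^{-c_0l/2}\right) \tag{13}$$

Choose $k\ge2$ of order $\ln(1/\varepsilon)$ so that the bound (4) is at most $\varepsilon m/2$. Then choose $l=C_1k$ and $\eta=e^{-C_2k}$ so that (13) is at most $\varepsilon m/6$.

By Lemma 3.1 and Chebyshev's inequality, a batch of size $\lceil e^{C_3k^2}\rceil$ estimates a given $H(A)$ within $2^{-k}\eta$ with probability at least $3/4$. By Hoeffding's inequality, the median of $M$ batches fails to do so with probability at most $e^{-M/8}$. There are at most $m^k$ sets $A$. Thus, for $M=\lceil8k\ln(m/\alpha)\rceil$, we have $|\hat J_A-J_A|\le\eta$ for all of them with probability at least $1-\alpha$.

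On this event, a retained term has $|J_A|>\eta$ and a discarded term has $|J_A|\le3\eta$. In both cases the error of the term is at most $3\min(|J_A|,\eta)$. The weights lie in $[0,1]$, so (13) gives $|\hat H-H_{k,\delta_0}|\le\varepsilon m/2$. ∎

## 4. Sharp Thresholds in Three Examples

Our first example is the von Mises chain

$$f(\theta)\propto\exp\Big\{\kappa\sum_{i=1}^{m-1}\cos(\theta_{i+1}-\theta_i)\Big\},\qquad\kappa>0 \tag{14}$$

Corollary 2.1 (ii) applies, for every $\kappa$, to this chain and to any collection of independent chains of this form. Put $\lambda=I_1(\kappa)/I_0(\kappa)$, where $I_l$ is the modified Bessel function. The calculation below uses the known form of the information terms of a Markov chain [21]; compare the Ising chain in [9].

**Theorem 4.1.** (i) For the chain (14), as $k\to\infty$,

$$\lim_{m\to\infty}\frac{H_k-H(f)}m\sim(-1)^{k-1}\lambda^2\left(\frac{\lambda^2}{1-\lambda^2}\right)^{k-1}$$

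The ordinary MIE therefore converges to the entropy per angle if and only if $\lambda^2<1/2$, that is, if and only if $\kappa<\kappa_*\approx2.06$.

(ii) For any $k\ge2$ and any real $w_1,\ldots,w_k$, there is a length $\ell\le k+1$ such that every system of independent chains of length $\ell$ has

$$\frac1m\Big|\sum_{j=1}^kw_jT_j-H(f)\Big|\ge\frac ck\left(\frac{\lambda^2}2\right)^k$$

where $c$ depends only on $\kappa$. Hence no weights converge faster than geometrically on this class.

**Proof.** Let $\iota_j>0$ be the mutual information of two angles $j$ steps apart. Relative to the uniform law, their difference has the density

$$1+2\sum_{l\ge1}\left(\frac{I_l(\kappa)}{I_0(\kappa)}\right)^j\cos l\theta=1+2\lambda^j\cos\theta+o(\lambda^j)$$

uniformly in $\theta$. Thus $\iota_j\sim\lambda^{2j}$. By the Markov property, $H(A)$ equals $|A|\ln2\pi$ minus the mutual informations of consecutive members of $A$. Therefore

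$$h(p)=mp\ln2\pi-\sum_{j\ge1}(m-j)_+\,\iota_j\,p^2(1-p)^{j-1} \tag{15}$$

(i) Truncating (15) at degree $k\ge2$ and setting $p=1$ gives

$$H_k-H(f)=(-1)^{k-1}\sum_{j\ge k}(m-j)_+\binom{j-2}{k-2}\iota_j$$

Now use $\iota_j\sim\lambda^{2j}$ and $\sum_{j\ge k}\binom{j-2}{k-2}y^j=y^k/(1-y)^{k-1}$.

(ii) Let $e_\ell$ be the signed error for one chain of length $\ell$, with $e_0=0$. By (15),

$$e_\ell=(w_1-1)\ell\ln2\pi-\sum_{j\ge1}(\ell-j)_+\iota_jd_j$$

where

$$d_j=\sum_{t=0}^{k-2}(-1)^t\binom{j-1}tw_{t+2}-1\{j=1\}$$

The sum over $t$ is a polynomial in $j$ of degree at most $k-2$. Hence $\sum_{j=1}^k(-1)^{j-1}\binom{k-1}{j-1}d_j=-1$, and $|d_j|\ge2^{1-k}$ for some $j\le k$. Since $e_{j+1}-2e_j+e_{j-1}=-\iota_jd_j$, some $1\le\ell\le k+1$ has $|e_\ell|\ge2^{-1-k}\iota_j\ge c(\lambda^2/2)^k$. Errors add over independent chains, and the result follows. ∎

The second example is the quasi-harmonic one studied in [8]. The definitions (1) and (2), and Lemma 2.1, apply equally to real coordinates.

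**Theorem 4.2.** Let $f$ be an $m$-variate normal density whose covariance matrix $\Sigma$ has its eigenvalues in $[1,\omega]$, where $\omega>1$. Then (4) and (5) hold with constants depending only on $\omega$. If $\omega<2$, then also $|H_k-H(f)|\le Cme^{-ck}$. If $\omega>2$, then $|H_k-H(f)|/m$ is unbounded over $k$, $m$ and $\Sigma$.

**Proof.** Put $\rho_0=(\sqrt\omega+1)/(\sqrt\omega-1)$. For $x=\frac12(\omega+1)+\frac12(\omega-1)\cos t$, we have $x=\frac14(\sqrt\omega+1)^2|1+e^{it}/\rho_0|^2$, and so

$$\ln x=2\ln\frac{\sqrt\omega+1}2+2\sum_{l\ge1}\frac{(-1)^{l-1}}{l\rho_0^l}\cos lt$$

Here $\cos lt$ is a polynomial of degree $l$ in $x$, bounded by 1 on $[1,\omega]$. Insert this series in

$$H(S)=\tfrac12|S|\ln(2\pi e)+\tfrac12\operatorname{tr}\ln\Sigma_S$$

where the principal submatrix $\Sigma_S$ also has its eigenvalues in $[1,\omega]$. The expectation of $\operatorname{tr}\Sigma_S^l$ is a polynomial in $p$ of degree at most $\max(l,1)$. Thus Lemma 2.1 applies.

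If $\omega<2$, then $(\rho_0+\rho_0^{-1})/2=(\omega+1)/(\omega-1)>3$. Some $\mathcal E_\rho$ with $\rho<\rho_0$ then contains a disk about 0 of radius greater than 1, and Cauchy's estimate gives $|T_j|\le Cme^{-cj}$.

If $\omega>2$, take $k\ge2$, $m=k^2$ and $\Sigma=I+y\mathbf1\mathbf1^{\mathsf T}$, where $y=(\omega-1)/m$. Then $T_k$ is $\binom mk$ times the $k$th forward difference of $\frac12\ln(1+yx)$ at $x=0$. By the mean value theorem,

$$|T_k|\ge\frac12\binom mk\frac{(k-1)!\,y^k}{(1+yk)^k}\ge\frac{e^{1-\omega}(\omega-1)^k}{8k}$$

Since $T_k=H_k-H_{k-1}$ and $m=k^2$, the errors per coordinate are unbounded. ∎

In these two examples, the ordinary MIE breaks down at a threshold where the system undergoes no phase transition. In the third, the limit of reweighting is exactly the phase transition.

Attach an angle to each site of a cube in $\mathbb Z^d$, $d\ge2$. Let $s_x=1$ if $\theta_x\in[0,\pi)$ and $s_x=-1$ otherwise, and put $U=K\sum(1-s_xs_y)$, where $K>0$ and the sum is over neighboring pairs. The $s_x$ form an Ising model, whose critical coupling we denote by $K_c$.

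For a set $A$ of sites, let $T_j(A)$ be the terms (1) of the marginal on $A$. For real weights $w=(w_1,\ldots,w_k)$, define

$$e(w)=\sup\frac1{|A|}\Big|\sum_{j=1}^kw_jT_j(A)-H(A)\Big|$$

where the supremum is over all cubes and all nonempty sets $A$ of their sites.

**Theorem 4.3.** (i) If $K<K_c$, the weights (2) with a sufficiently small fixed $\delta$ give $e(w)\le Ce^{-ck}$.

(ii) If $K>K_c$, then $e(w)\ge\frac18\tanh^2K$ for every $k$ and all real weights.

**Proof.** (i) Ding *et al.* [22] proved that, in a ferromagnetic Ising model, the difference between the means of a spin under plus and minus boundary conditions is largest when the external field vanishes. The fields may be infinite, which covers fixed spins. For $K<K_c$, the zero-field difference decays exponentially with the distance to the boundary [22,23].

By monotonicity, every boundary condition gives a mean between those of the plus and minus conditions. The conditional probabilities of a free spin are also bounded away from zero. This gives the form of (6) required in Corollary 2.1 (iii). Apply that corollary, treating the sites outside $A$ as unobserved.

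(ii) By Pinsker's inequality, two sites have mutual information at least $\frac12(Es_xs_y)^2$. By Griffiths' inequalities, the correlations are nonnegative and increase with the volume. For $K>K_c$, their infinite-volume limits are bounded below by a positive constant [24]. It follows that the terms of the whole cube, with $m$ sites, satisfy $T_2/m\to-\infty$.

Suppose that $e(w)<\infty$, and put $w_2=0$ if $k=1$. For a random set $S$ with retention probability $p$, we have $ET_j(S)=p^jT_j$ and $|H(S)|\le m\ln2\pi$. Thus

$$\Big|\sum_{j=1}^kw_jT_jp^j\Big|\le(e(w)+\ln2\pi)\,m,\qquad0\le p\le1$$

For fixed $k$, every coefficient of this polynomial is therefore $O(m)$. This forces $w_2=0$.

Taking $A$ to be a single site gives $|w_1-1|\ln2\pi\le e(w)$. Taking $A$ to be a neighboring pair, with mutual information $\iota$, gives $|2(w_1-1)\ln2\pi+\iota|\le2e(w)$. Hence $\iota\le4e(w)$. Neighbors have $Es_xs_y\ge\tanh K$, so $\iota\ge\frac12\tanh^2K$. ∎

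**Remark 4.1.** The proof of (ii) also applies to the Ising chain with couplings $K|i-j|^{-\nu}$, where $1<\nu<2$ and $K$ is large, because that chain has long-range order [25]. The exponent 2 for pair interactions in Corollary 2.1 (ii) therefore cannot be lowered.

Under Condition M, then, growth of the MIE error with the order does not mean that the low-order terms lack the necessary information: the first $O(\ln(1/\varepsilon))$ terms determine the entropy per angle within $\varepsilon$. Our constants are far from optimized, and we make no claim of a gain at the second or third order in a particular simulation. The estimator (12) examines up to $m^k$ subsets and assumes independent conformations. Hard-core interactions and systems at a critical point are not covered.

## Appendix

This appendix proves Lemma 2.2.

*The procedure.* Consider a call $\mathrm{Draw}(g,\sigma)$. To *reveal* a group $g'$ outside the block means to call $\mathrm{Draw}(g',\sigma')$, where $\sigma'$ is $\sigma$ extended by the values revealed so far in the present call. A group is revealed at most once in a call, and the revealed values are discarded when the call returns.

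Write $q_x$ for the law in Condition M determined by the shell value $x$ and the restriction of $\sigma$ to the block. Fix a shell value $x^0$, and toss a coin that shows heads with probability $\epsilon_g$. Then proceed as follows.

1. Flag each far term $e$ independently with probability $1-e^{-b_e}$.
2. If nothing is flagged and the coin shows tails, return a draw from $q_{x^0}$.
3. If nothing is flagged and the coin shows heads, reveal the shell, obtaining $x$. Return a draw from $[q_x-(1-\epsilon_g)q_{x^0}]/\epsilon_g$, which is a probability measure by (6).
4. If something is flagged, reveal the shell and all groups outside the block that are touched by flagged terms. Propose values for the free coordinates of the block from the density proportional to $\exp(-\sum_{\rm near}\varphi_e)$. Accept them with probability (8), where $y_e=e^{-\varphi_e}$. On acceptance, return the value of $g$. Otherwise go back to step 1.

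This procedure examines $\sigma$ and makes recursive calls only as stated in the lemma. Let $\mathrm{Draw}_t$ be the version in which calls at recursion depth $t$ are replaced by exact conditional draws and are not counted.

*Exactness of the truncated procedure.* We show by induction on $t$ that $\mathrm{Draw}_t$ has the correct law. This is trivial for $t=0$.

Suppose that the recursive calls are exact. The revealed values then have the same joint law as if a single vector $X$ had been drawn in advance from the conditional law given $\sigma$, independently of the call's own random numbers, and read off when needed.

Condition on the coordinates of this vector outside the block, and let $x$ be its shell value. Averaged over the coin, steps 2 and 3 return a draw from $q_x$. This is the law of $g$ under the proposal in step 4. A round without flags is therefore equivalent to making a proposal and accepting it.

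By (8), the whole call is rejection sampling with acceptance probability $\prod_{\rm far}e^{-\varphi_e}$. It returns $g$ with its conditional law given $\sigma$ and the coordinates outside the block. Averaging over those coordinates completes the induction.

*The number of calls.* Generate the coin and the flags of a call in advance, and let $Z$ be as in (9). A round without flags ends the call, and a far term touches at most $r-1$ groups outside the block. The number of direct recursive calls is thus at most

$$W=|\partial_g|\,1\{Z\ge1\text{ or heads}\}+(r-1)Z$$

The law of $W$ does not depend on $\sigma$. Since $\Pr(Z\ge1)\le\tau_g$, (7) and (9) give $EW\le\mu$. Since $\tau_g\le N\beta$, (9) also gives a uniformly bounded exponential moment of $W$. Hence there is $s>0$, depending only on the constants of Condition M, such that

$$Ee^{sW}\le1+\mu s+Cs^2\le e^{s(1+\mu)/2}$$

Put $c=s(1-\mu)/2$, and let $M_t$ be the number of counted calls in $\mathrm{Draw}_t$. We claim that $Ee^{cM_t}\le e^s$ for all $g$ and $\sigma$. This holds for $t=0$. If it holds for $t-1$, successive conditioning on the direct recursive calls gives

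$$Ee^{cM_t}\le e^cEe^{sW}\le e^s$$

Finally, suppose that the untruncated procedure starts more than $l$ calls. The first $l+1$ of them have depth at most $l$, so $\mathrm{Draw}_{l+1}$, run with the same random numbers, also starts them. This event has probability at most $e^se^{-cl}$.

In particular, $\mathrm{Draw}$ terminates almost surely. It agrees with $\mathrm{Draw}_t$ with probability tending to 1 as $t\to\infty$, and so it has the correct law. ∎

## References

1. Karplus, M.; Kushick, J.N. Method for estimating the configurational entropy of macromolecules. *Macromolecules* **1981**, *14*, 325–332.
2. Misra, N.; Singh, H.; Hnizdo, V. Nearest neighbor estimates of entropy for multivariate circular distributions. *Entropy* **2010**, *12*, 1125–1144.
3. Kozachenko, L.F.; Leonenko, N.N. Sample estimate of the entropy of a random vector. *Probl. Inf. Transm.* **1987**, *23*, 95–101.
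4. Matsuda, H. Physical nature of higher-order mutual information: Intrinsic correlations and frustration. *Phys. Rev. E* **2000**, *62*, 3096–3102.
5. Killian, B.J.; Kravitz, J.Y.; Gilson, M.K. Extraction of configurational entropy from molecular simulations via an expansion approximation. *J. Chem. Phys.* **2007**, *127*, 024107.
6. Hnizdo, V.; Tan, J.; Killian, B.J.; Gilson, M.K. Efficient calculation of configurational entropy from molecular simulations by combining the mutual-information expansion and nearest-neighbor methods. *J. Comput. Chem.* **2008**, *29*, 1605–1614.
7. Heinz, L.P.; Grubmüller, H. Computing spatially resolved rotational hydration entropies from atomistic simulations. *J. Chem. Theory Comput.* **2020**, *16*, 108–118.
8. Goethe, M.; Fita, I.; Rubi, J.M. Testing the mutual information expansion of entropy with multivariate Gaussian distributions. *J. Chem. Phys.* **2017**, *147*, 224102.
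9. Cocco, S.; Monasson, R. Adaptive cluster expansion for the inverse Ising problem: Convergence, algorithm and tests. *J. Stat. Phys.* **2012**, *147*, 252–314.
10. King, B.M.; Tidor, B. MIST: Maximum information spanning trees for dimension reduction of biological data sets. *Bioinformatics* **2009**, *25*, 1165–1172.
11. Marcus, B.; Pavlov, R. Computing bounds for entropy of stationary $\mathbb Z^d$ Markov random fields. *SIAM J. Discrete Math.* **2013**, *27*, 1544–1558.
12. Austin, T.; Podder, M. Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees. *J. Stat. Phys.* **2018**, *170*, 932–951.
13. Barvinok, A. *Combinatorics and Complexity of Partition Functions*; Springer: Cham, Switzerland, 2016.
14. Anand, K.; Jerrum, M. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* **2022**, *51*, 1280–1295.
15. Liu, H.; Wang, C.; Yin, Y. Local Gibbs sampling beyond local uniformity. arXiv preprint, 2025.
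16. DeGroot, M.H. Unbiased sequential estimation for binomial populations. *Ann. Math. Stat.* **1959**, *30*, 80–101.
17. Nisan, N.; Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complex.* **1994**, *4*, 301–313.
18. DeVore, R.A.; Lorentz, G.G. *Constructive Approximation*; Springer: Berlin, Germany, 1993.
19. Dobrushin, R.L.; Shlosman, S.B. Completely analytical interactions: Constructive description. *J. Stat. Phys.* **1987**, *46*, 983–1014.
20. Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. Am. Math. Soc.* **1957**, *85*, 219–227.
21. Kawabata, T.; Yeung, R.W. The structure of the I-measure of a Markov chain. *IEEE Trans. Inf. Theory* **1992**, *38*, 1146–1149.
22. Ding, J.; Song, J.; Sun, R. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields* **2023**, *186*, 477–492.
23. Aizenman, M.; Barsky, D.J.; Fernández, R. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.* **1987**, *47*, 343–374.
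24. Grimmett, G. *The Random-Cluster Model*; Springer: Berlin, Germany, 2006; Chapter 5.
25. Dyson, F.J. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Commun. Math. Phys.* **1969**, *12*, 91–107.
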